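# CUTOFF AND CONVERGENCE CONTROL FOR TOTAL VARIATION POSTERIOR SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TV-LSE denoising computes the mean of the Total Variation posterior with a single-pixel Metropolis chain, discards a burn-in phase, and stops when two independent runs agree. We prove that the burn-in phase ends abruptly, that is, the chain has a cutoff. The parameters are arbitrary but fixed, the data lie in a fixed range, and the initial image is either deterministic or uniformly random in that range. On $N$ pixels, the distance to the posterior stays near 1 for at least $c\log N$ sweeps, and its fall to near 0 takes only $O(\sqrt{\log N}\log\log N)$ sweeps, or $O(\log\log N)$ for the Gibbs sampler. The proof needs no monotonicity, weak interaction or curvature bound for the chain. It also gives cutoff for the heat-bath dynamics of finite spin systems with bounded nearest-neighbor interactions on cubes of $\mathbb Z^d$, under a uniform log-Sobolev inequality. Last, we justify the two-chain stopping rule. With probability tending to 1 as $N\to\infty$, it stops within $O(\varepsilon^{-2})$ sweeps, and its error exceeds the requested precision $\varepsilon$ by at most $C\exp(-c\,\varepsilon^{-2/3})$.

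## 1. INTRODUCTION

In 2008, Louchet and Moisan [11] showed that the staircasing artifact of Total Variation (TV) denoising disappears when the mode of the posterior distribution is replaced by its mean (see also [12]). The price of this estimate, called TV-LSE, is a Markov chain computation in very high dimension. Their algorithm rests on two working assumptions. The first is that there is a definite time at which the chain becomes stationary. The second is that the distance between two independent runs measures the true error. The latter idea, related to [7], is delicate, because two runs with the same initial law have the same bias.

The precise form of the first assumption is the *cutoff phenomenon*: the distance to equilibrium drops from 1 to 0 in a time negligible compared with the mixing time. Lubetzky and Sly proved it on lattices for monotone spin systems under a log-Sobolev inequality, and for non-monotone systems at sufficiently high temperature [13, 14]. Salez [19, 20] and Pedrotti and Salez [18] obtained cutoff criteria for processes with non-negative curvature. These results do not cover the TV posterior. Its gray levels are unbounded, its interaction may be arbitrarily strong, and the Euclidean gradient norm couples diagonal neighbors with a variable sign, so that the monotone coupling is lost. The sampling results we know of bound the rate of convergence but do not give cutoff. They require the interaction to be smooth [2], or a smoothed TV and diagonal dominance [6], or they give a number of sweeps that grows polynomially with the dimension [8].

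In this paper we establish both assumptions, for large images with gray levels in a fixed range and for any fixed parameters. Section 2 gives the entropy estimates we need. Section 3 contains the main argument, which applies to local samplers on $\mathbb Z^d$ satisfying two entropy conditions: once the law of the chain overlaps its target, three more sweeps bring the relative entropy down to a power of $\log N$. For finite spin systems on cubes, this gives cutoff under a uniform log-Sobolev inequality, without the monotonicity or high temperature assumptions of [13, 14]. In Section 4 we deduce cutoff for the Metropolis chain of [11] and for the Gibbs sampler, and we analyze the stopping rule. We do not determine the exact cutoff time. It is of order $\log N$ sweeps for the Gibbs sampler, and we only place it between $c\log N$ and $C(\log N)^{3/2}$ for the Metropolis chain.

## 2. ENTROPY ESTIMATES FOR TV SAMPLING

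### 2.1 The two samplers

Let $\Omega\subset\mathbb Z^2$ be a rectangle with $N\ge2$ pixels. We set $TV(u)=\sum_x|Du(x)|$, where $Du$ is the forward difference gradient (differences leaving $\Omega$ are zero) and $|\cdot|$ is the Euclidean norm. The posterior associated with an image $u_0\in[0,M]^\Omega$ is

$$\pi(du)\propto\exp\Big(-\frac{|u-u_0|^2+\lambda\,TV(u)}{2\sigma^2}\Big)du,\qquad u\in\mathbb R^\Omega,$$

and the TV-LSE estimate $\hat u$ is its mean. We fix $\lambda,\sigma,M>0$ and a step size $\alpha>0$. Outside Section 3, the letters $c,C$ denote positive constants depending only on these four numbers.

After rescaling the gray levels we may assume $\sigma=1$. In the variable $z=u-u_0$, the density of $\pi$ is then proportional to $e^{-V}$, where

$$V(z)=\tfrac12|z|^2+W(z),\qquad W\text{ convex and }G\text{-Lipschitz in each coordinate},\tag{1}$$

with $G=2\lambda$. The conditional law of any set $B$ of pixels given the others has the same form. The conditional density $p$ of one pixel depends only on its $3\times3$ window. Comparing $W$ with its value at $z_B=0$ gives

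$$\pi(z_B|z_{B^c})\ge\exp\Big(-\sum_{x\in B}(z_x^2+C)\Big),\qquad p(z_x)+|p'(z_x)|\le Ce^{-z_x^2/3}.\tag{2}$$

We consider two kernels $Q_x$ for updating a pixel $x$. The *Metropolis* update of [11] draws $s$ uniformly in $[-\alpha,\alpha]$ and adds it to $u(x)$ with probability $a_u(s)=\min(1,e^{V(z)-V(z+s\mathbf 1_x)})$. The *Gibbs* update draws the pixel from $p$. One step of the chain is $P=\frac1N\sum_xQ_x$, and a *sweep* consists of $N$ steps.

**Lemma 1** *Both updates have the following properties.*

*(i) For $\theta\in\{\frac18,\frac14\}$, $Q_xe^{\theta z_x^2}\le\frac34e^{\theta z_x^2}+C$. Hence $\nu P^k(e^{\theta z_x^2})\le C\nu(e^{\theta z_x^2})$ for every law $\nu$ and every $k$.*

*(ii) With probability at least $c$, the update changes $u(x)$ by at least $c$.*

*(iii) If $u$ and $u'$ differ by at most $\eta$ on the window of $x$, their updates can be coupled so that, with probability at least $1-C\eta$, either neither pixel moves or both move to the same value.*

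Proof — For the Gibbs update, (i) and (ii) follow from (2), and (iii) holds because $\log p$ changes by at most $C\eta$.

For the Metropolis update, let $z_x\to+\infty$. Negative increments are eventually always accepted, and $a_u(s)\le e^{-(z_x-G)s}$ for $s>0$. By dominated convergence, the upper limit of $e^{-\theta z_x^2}Q_xe^{\theta z_x^2}$ is at most $\frac12$, uniformly in the other pixels. The case $z_x\to-\infty$ is symmetric, which proves (i). An increment of size at most 1 directed towards $z_x=0$ is accepted with probability at least $e^{-1/2-G}$, which proves (ii). Last, (1) gives

$$|a_u(s)-a_{u'}(s)|\le C\eta\qquad(|s|\le\alpha).\tag{3}$$

The function $a_u\mathbf 1_{[-\alpha,\alpha]}$ is unimodal and bounded by 1, so a translation by at most $\eta$ changes it by at most $2\eta$ in $L^1$. The densities of the accepted values are therefore $C\eta$-close in $L^1$, which proves (iii). □

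### 2.2 Factorization of the entropy

For a law $\nu\ll\pi$, let $F=\log\frac{d\nu}{d\pi}$. Let $F_B$ be $F$ minus the analogous log-density of the marginals on $B^c$, so that $e^{F_B}$ is the ratio of the conditional densities on $B$. We write

$$H(\nu)=\nu(F),\qquad D_B(\nu)=\nu(F_B),\qquad I_x(\nu)=H(\nu)-H(\nu Q_x),\qquad I=\sum_xI_x,$$

and $D_x=D_{\{x\}}$. These quantities are only used when $H(\nu)<\infty$. By convexity of $H$,

$$H(\nu P)\le H(\nu)-I(\nu)/N.\tag{4}$$

We shall compare $D_B$ with $\sum_{x\in B} D_x$ by splitting a transport map into its coordinates. This is the strategy of Ascolani, Lavenant and Zanella [2], and the use of the Brenier map with Hadamard's inequality comes from [5, 10]. The smoothness assumed in [2] is replaced by the following lemma, in which $v'$ is the right derivative.

**Lemma 2** *Let $p=e^{-v}$ be a probability density on $\mathbb R$, with $v$ convex and $v'(y+1)-v'(y)\le1$ for all $y$. Let $T$ be nondecreasing on an open interval $J$, let $0<\theta\le\frac12$, and put $w(y)=\theta(T(y)-y)$. Then*

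$$\int_J(T')^\theta\exp(-v'w-900w^2)\,p\le1.$$

Proof — By monotone convergence, we may restrict $T$ to a compact subinterval. We then extend it to a nondecreasing function on $\mathbb R$ that equals the identity outside a bounded set.

1) The map $S=\mathrm{id}+w$ has a nondecreasing 2-Lipschitz left inverse $S^-$. The function $\omega=\mathrm{id}-S^-$ is 1-Lipschitz and $\omega\circ S=w$. Wherever $S$ is differentiable, $\omega'\circ S=1-1/S'$, and

$$(T')^{2\theta}\le1+2\theta(T'-1)=2S'-1=S'^2\,\big(1-(\omega'\circ S)^2\big).$$

Since $S$ is monotone, $\int(g\circ S)S'\le\int g$ for $g\ge0$. Our integral is thus at most

$$\int\exp\big(\beta-900\omega^2-\tfrac12\omega'^2\big)\,p,\qquad\beta(z)=v(z)-v(S^-z)-v'(S^-z)\,\omega(z).$$

Here $\beta(z)$ is the integral of $|z-y|\,v''(dy)$ over a half-open interval with endpoints $z$ and $S^-z$. In particular $0\le\beta\le|\omega|\,\lceil|\omega|\rceil$. Put

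$$\delta=\tfrac1{30},\qquad\psi=\min(|\omega|,\delta),\qquad b=\beta\,\mathbf 1_{|\omega|\le\delta},\qquad Y=\tfrac12(\psi^2/\delta^2+\omega'^2).$$

Then $b\le\delta$ and $Y\le1$, while $\beta\le31\omega^2$ where $|\omega|>\delta$. The exponential is therefore at most

$$e^{b-Y}\le1+e^\delta b-(1-e^{-1})Y.$$

As $2e^2\delta e^{2\delta}<0.53<1-e^{-1}$, it is enough to show that

$$\int b\,p\le2e^2\delta e^\delta\int Yp.\tag{5}$$

2) Let $Z_y$ be the set of $z$ such that $|z-y|\le\delta$ and $y$ lies between $z$ and $S^-z$. It is a closed interval containing $y$, on which $|z-y|\le\psi(z)$.

A continuous positive log-concave function $q$ on $[0,l]$ satisfies $\int_0^lsq(s)\,ds\le\frac{e^2}4\max s^2q(s)$. Indeed, if the maximum is attained at $s_*$, concavity gives $q(s)\le q(s_*)e^{2-2s/s_*}$. Applying this on each side of $y$, we get

$$\int b\,p\le\int v''(dy)\int_{Z_y}|z-y|\,p(z)\,dz\le\frac{e^2}2\int v''(dy)\max_{|z-y|\le\delta}\psi(z)^2p(z).$$

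Every $z$ is an endpoint of an interval $A$ of length $\delta$ on which $p\ge e^{-\delta}p(z)$: take $A$ to the right of $z$ if $v'(z)\le0$, and to the left otherwise. Moreover,

$$\psi(z)^2\le\frac1\delta\int_A\psi^2+2\int_A|\psi\psi'|\le4\delta\int_AY.$$

The maximum above is thus at most $4\delta e^\delta\int_{y-2\delta}^{y+2\delta}Yp$. Intervals of length $4\delta$ have $v''$-mass at most 1, so Fubini's theorem gives (5). □

**Proposition 1** *With $\kappa=1800(1+2G)^2$, we have $D_B(\nu)\le\kappa\sum_{x\in B}D_x(\nu)$ for all $B\subset\Omega$.*

Proof — We only use (1), which is stable under conditioning, so we may take $B=\Omega$. By the Brenier–McCann theorem, the gradient $T=\nabla\varphi$ of a convex function transports $\nu$ to $\pi$. The densities satisfy $\nu(z)=\pi(Tz)\det D^2\varphi(z)$ for $\nu$-almost every $z$, where $D^2\varphi$ is the Alexandrov Hessian [17]. Put $\xi=Tz-z$. Hadamard's inequality and the strong convexity of $V$ give

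$$F\le\sum_x\Phi_x,\qquad\Phi_x=\log\partial_{xx}\varphi-\xi_x\,\partial_xV-\tfrac12\xi_x^2.$$

Consider a line in direction $x$. The function $T_x$ is nondecreasing on the interval where this line meets the interior of the domain of $\varphi$. Over a length $h=1/(1+2G)$, the slope $\partial_xV$ increases by at most $h+2G\le1/h$. We apply Lemma 2 with $h$ as unit of length and $\theta=1/\kappa$, so that $900\theta^2/h^2=\theta/2$. It shows that $e^{\Phi_x/\kappa}$ has integral at most 1 against the conditional law of $\pi$.

By the variational formula for entropy on each line, $\Phi_x$ has a $\nu$-integrable positive part and $\nu(\Phi_x)\le\kappa D_x(\nu)$. It remains to sum over $x$. □

### 2.3 Entropy removed by one update

For the Gibbs update, $I_x=D_x$. The Metropolis update is less efficient in the tails, since its steps are bounded. The next lemma will be used with $R$ of order $\sqrt{\log N}$, and it is essential for cutoff that the loss is $R$ rather than $R^2$.

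**Lemma 3** *For the Metropolis update and every $R\ge1$,*

$$D_x(\nu)\le CR\,I_x(\nu)+Ce^{-R^2/16}\,\nu(e^{z_x^2/8}).$$

Proof — By the chain rule for entropy, we may fix the other pixels. Let $\mu=p\,dz$ and $\nu=f\mu$ be the two laws on the line, and $Q$ the update. For a finite measure $m$, put

$$\mathrm{Ent}_mf=\inf_{s>0}\int\big(f\log(f/s)-f+s\big)\,dm.$$

The infimum is attained at the mean of $f$, and the integrand is at least $(\sqrt f-\sqrt s)^2$. In particular $\mathrm{Ent}_mf$ increases with $m$.

1) *Reduction to cells.* We cut the line into consecutive cells $A_j$ ($j\in\mathbb Z$) of length $\alpha/3$, with $A_0$ centered at the mode of $p$, which lies in $[-G,G]$. For $j\ne0$, let $j'$ be the neighbor of $j$ closer to 0. Let $\mu_j=\mu(A_j)$ and let $f_j$ be the $\mu$-mean of $f$ on $A_j$. By (1),

$$c|j|-C\le\log(\mu_{j'}/\mu_j)\le C|j|,\qquad\log f_j\le\log(1/\mu_j)\le C(1+j^2).\tag{6}$$

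Reversibility gives $I_x=\int\mathrm{Ent}_{Q(y,\cdot)}f\,\mu(dy)$, and

$$p(y)\,Q(y,dz)\ge\frac1{2\alpha}\mathbf 1_{|z-y|\le\alpha}\min(p(y),p(z))\,dz.$$

This measure dominates $c\mu$ on $A_{j'}\cup A_j$ if $|j|\ge3$ and $y\in A_{j''}$, or if $|j|\in\{1,2\}$ and $y\in A_0$. Therefore

$$\sum_j\mathrm{Ent}_{\mu|A_j}f+\sum_{j\ne0}E_j\le CI_x,\tag{7}$$

where $E_j$ is the entropy of the two values $f_{j'},f_j$ with weights $\mu_{j'},\mu_j$. Note that $E_j\ge c\mu_j(\sqrt{f_j}-\sqrt{f_{j'}})^2$. Since

$$D_x=\sum_j\mathrm{Ent}_{\mu|A_j}f+\sum_jh_j,\qquad h_j=\mu_j(f_j\log f_j-f_j+1),$$

it remains to bound $\sum h_j$. With $y_j=|\sqrt{f_j}-1|$, the term $h_j$ is comparable to $\mu_jy_j^2\log(e+y_j)$, up to universal constants.

2) *Central cells.* By (6), $\sum_{k\ge j}(k-j+1)^2\mu_k\le C\mu_j$ for $j\ge1$, and similarly on the negative side. Writing $\sqrt{f_k}-\sqrt{f_0}$ as a sum of increments and using the Cauchy–Schwarz inequality with weights $(k-j+1)^2$, we get

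$$\sum_k\mu_k(\sqrt{f_k}-\sqrt{f_0})^2\le C\sum_jE_j.$$

As $\sum\mu_kf_k=1$, the sum $\sum\mu_ky_k^2$ is at most twice the variance of $(\sqrt{f_k})$, hence at most $CI_x$. With (6), this gives $h_j\le CI_x$ for $|j|\le j_0$, where $j_0$ is a constant large enough for the next step.

3) *Intermediate cells.* We claim that

$$h_j\le\tfrac12h_{j'}+C|j|\,E_j\qquad(|j|>j_0).\tag{8}$$

Let $K=(\mu_{j'}/\mu_j)^{1/4}$. By (6), $K$ is large and $\log K$ is of order $|j|$.

- If $y_j\le Ky_{j'}$, then $h_j\le CK^{-4}K^3h_{j'}\le\frac12h_{j'}$.
- If $Ky_{j'}<y_j\le K$, then $E_j\ge c\mu_jy_j^2$ and $h_j\le C|j|\mu_jy_j^2$.
- If $y_j>K\max(1,y_{j'})$, then $f_j>1$ and $f_{j'}\le4f_j/K^2$. The weighted mean of the two values is at most $5f_j/K^2$. Hence $E_j\ge\mu_jf_j(\log(K^2/5)-1)\ge c|j|\mu_jf_j$, whereas $h_j\le Cj^2\mu_jf_j$ by (6).

This proves (8). Summing it and using (7), we see that the cells meeting $[-R,R]$ contribute at most $CR\,I_x$.

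4) *Remote cells.* For the other cells we use $h_j\le\nu(A_j)\log(1/\mu_j)+\mu_j$. By (2) and (6), their total contribution is at most $Ce^{-R^2/16}\nu(e^{z^2/8})$. □

Combining (4), Proposition 1, Lemma 3 and Lemma 1(i), we obtain after $k$ Metropolis sweeps

$$H(\nu P^{kN})\le e^{-ck/R}H(\nu)+Ce^{-R^2/16}\sum_x\nu(e^{z_x^2/8}),\qquad R\ge1.\tag{9}$$

For the Gibbs sampler, we simply have $H(\nu P^{kN})\le e^{-k/\kappa}H(\nu)$.

## 3. A CUTOFF CRITERION FOR LOCAL SAMPLERS

### 3.1 Principle

To avoid confusion with $TV$, we write $\mathrm{dist}(\nu,\pi)=\sup_A|\nu(A)-\pi(A)|$. The mixing time from an initial law $\nu_0$ is

$$\tau(\varepsilon)=\min\{k:\ \mathrm{dist}(\nu_0P^k,\pi)\le\varepsilon\},$$

and cutoff means that $\tau(\varepsilon)/\tau(1-\varepsilon)\to1$ for every $\varepsilon\in(0,\frac12)$. Decay estimates like (9) do not give this by themselves, because the entropy could still be a power of $N$ at time $\tau(1-\varepsilon)$.

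Following Salez [19], we study the variance of $F$. As in [18, 20], we bound it by the entropy production and integrate the resulting differential inequality. In those works the variance bound comes from curvature. Here it comes from resampling the randomness at one site, which only affects the conditional log-density of a small block.

In this section, $\Omega$ is any set of $N$ sites of $\mathbb Z^d$, and $\pi$ is a law on $\mathcal S^\Omega$, with $\mathcal S$ a standard Borel space. Each kernel $Q_x$ preserves $\pi$, modifies only the site $x$, and reads only the sites within distance $r$ of $x$ (in the supremum norm). We keep the notation $P,F,F_B,H,D_B,I_x,I$, and (4) still holds.

Put $\ell=\log N$. For each $x$, choose a block $B_x\subset\Omega$ that contains all sites within distance $\ell^3$ of $x$ and none beyond $3\ell^3$. Let $\nu_t=\nu_0e^{tN(P-\mathrm{Id})}$ be the law after a Poisson number of steps with mean $Nt$.

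**Theorem 1** *Let $\nu_0\ll\pi$ be a product law and let $a\ge1$. Assume that for all $t\le\ell^2$, the law $\nu_t$ and its log-densities $F_B$ satisfy*

$$\text{(A)}\qquad D_{B_x}(\nu_t)\le\ell^a\Big(\frac1N+\sum_{y\in B_x}I_y(\nu_t)\Big)\quad\text{for all }x,$$

$$\text{(B)}\qquad\nu_t(e^{F_B/a})\le\exp(\ell^a|B|)\quad\text{for }B=\Omega\text{ and for all }B=B_x.$$

*There is $A=A(d,r,a)$ such that, for $0<\varepsilon<1$, $N\ge N_0(d,r,a,\varepsilon)$ and $k\le N\ell^2/2$,*

$$\mathrm{dist}(\nu_0P^k,\pi)\le1-\varepsilon\quad\Longrightarrow\quad H(\nu_0P^{k+3N})\le\ell^A.$$

Proof — Constants depend only on $d,r,a$.

1) *Locality.* We realize $\nu_t$ as the law of a process $X_t$ in which each site is updated at the rings of its own Poisson clock of rate 1. This process is a function of $N$ independent inputs, namely the initial value, the clock and the update variables of each site. Let $X^x$ be the process obtained by resampling the input of site $x$.

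A discrepancy can leave $B_x$ only along a path of at least $m=\lfloor\ell^3/r\rfloor$ distinct sites, with jumps of length at most $r$, whose clocks ring in order. Hence

$$\mathbb P\big(X\text{ and }X^x\text{ differ outside }B_x\text{ before time }\ell^2\big)\le\frac{((2r+1)^d\ell^2)^m}{m!}\le N^{-20}.\tag{10}$$

2) *Variance of the log-density.* Fix $t\le\ell^2$. The function $F-F_{B_x}$ depends only on the sites outside $B_x$. Off the event in (10), we thus have

$$F(X_t)-F(X^x_t)=F_{B_x}(X_t)-F_{B_x}(X^x_t).$$

We always have $\nu_t(e^{-F_B})\le1$. Together with (B), this gives $\nu_t(F^4)\le C(N\ell^a)^4$, so the exceptional events are negligible by the Cauchy–Schwarz inequality. Since $X_t$ and $X_t^x$ both have law $\nu_t$, the Efron–Stein inequality [4] yields

$$\mathrm{Var}_{\nu_t}F\le\frac12\sum_x\mathbb E\big(F(X_t)-F(X^x_t)\big)^2\le1+2\sum_x\nu_t(F_{B_x}^2).$$

For every real $y$, we have $y^2\le(2+y_+)(y+e^{-y}-1)$. The last factor is nonnegative, and its mean at $y=F_B$ is at most $D_B$. We use this inequality where $F_B\le\Lambda=2a(\ell^a|B|+\ell)$, and (B) elsewhere. For $B=B_x$, we get

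$$\nu_t(F_B^2)\le(2+\Lambda)D_B(\nu_t)+C/N.$$

Each block has at most $(7\ell^3)^d$ sites, and each site belongs to at most as many blocks. Thus (A) gives

$$\mathrm{Var}_{\nu_t}F\le\ell^C\,(1+I(\nu_t)).\tag{11}$$

3) *Differential inequality.* The function $h(t)=H(\nu_t)$ is nonincreasing. By convexity and (4),

$$h(t+s)\le h(t)-(1-e^{-Ns})\,I(\nu_t)/N,$$

so that $I(\nu_t)\le-h'(t)$ almost everywhere.

Let $t_0=k/N+1$. A Poisson variable with mean at most $N\ell^2$ lies within $N$ of its mean with probability $1-o(1)$. Therefore

$$\mathrm{dist}(\nu_t,\pi)\le\mathrm{dist}(\nu_0P^k,\pi)+o(1)\qquad(t\ge t_0),\tag{12}$$

which is at most $1-\varepsilon/2$. With $L=\log(4/\varepsilon)$, it follows that

$$\varepsilon/2\le\nu_t(F\le L)+\pi(F>L)\le\nu_t(F\le L)+\varepsilon/4.$$

By Chebyshev's inequality, $h(t)\le L+(4\,\mathrm{Var}_{\nu_t}F/\varepsilon)^{1/2}$. With (11), we find for large $N$ that

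$$h^2\le\ell^{C}(1-h')\quad\text{almost everywhere on }[t_0,t_0+1].$$

If $h(t_0+1)^2>2\ell^C$, the nondecreasing function $1/h$ has derivative at least $1/(2\ell^C)$ almost everywhere on this interval. In either case, $h(t_0+1)\le2\ell^C$.

4) *Return to discrete time.* We have $\nu_{t_0+1}=\sum_jp_j\,\nu_0P^j$, where $(p_j)$ is the Poisson law with mean $k+2N$. Since $\nu_0P^j\le\nu_{t_0+1}/p_j$,

$$\sum_jp_jH(\nu_0P^j)\le h(t_0+1)+\sum_jp_j\log(1/p_j)\le2\ell^C+C\ell.$$

The left side is at least $\frac12H(\nu_0P^{k+3N})$, because $H(\nu_0P^j)$ is nonincreasing in $j$. □

### 3.2 Finite spin systems

Before returning to images, we record a consequence for classical lattice models.

**Corollary 1** *Let $\pi$ be a Gibbs measure on a cube $\Omega\subset\mathbb Z^d$ with $N$ sites, with a fixed finite set of at least two spins and uniformly bounded nearest-neighbor interactions and fields. Assume that, for some fixed $\kappa$, every conditional law $\rho$ of $\pi$ on a cube $B\subset\Omega$ satisfies the log-Sobolev inequality*

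$$\mathrm{Ent}_\rho f\le\kappa\sum_{x\in B}\rho\big(\mathrm{Var}_x\sqrt f\big),$$

*where $\mathrm{Var}_x$ is the variance given the spins other than $x$. Then for $0<\varepsilon<\frac12$ and large $N$, the heat-bath (Gibbs) dynamics satisfies*

$$\tau(\varepsilon)-\tau(1-\varepsilon)\le CN\log\log N$$

*from every initial configuration. In particular, its worst-case mixing time has a cutoff.*

Proof — We take cubes for the blocks $B_x$. As $\mathrm{Var}\sqrt f\le\mathrm{Ent}f$ and $I_x=D_x$, the hypothesis gives $D_B\le\kappa\sum_{x\in B}I_x$ for all cubes. This implies (A), and shows that a sweep multiplies the entropy by at most $e^{-1/\kappa}$.

Bounded interactions give $F_B\le C|B|$. This implies (B), and also $\tau(\varepsilon)\le CN\ell$. By Theorem 1, the entropy is at most $\ell^A$ three sweeps after $\tau(1-\varepsilon)$, and at most $1/\ell$ after $C\log\ell$ further sweeps. Pinsker's inequality gives the stated bound. The worst-case mixing time is at least $cN\log N$ by [9], so cutoff follows. □

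The hypothesis is a classical consequence of strong spatial mixing [15]. The latter holds, for instance, for the planar ferromagnetic Potts model at every temperature above the critical one [1, 3, 16].

## 4. PROPERTIES OF THE TV-LSE ALGORITHM

### 4.1 The burn-in phase ends abruptly

Let $\gamma_N=\sqrt{\log N}$ for the Metropolis sampler and $\gamma_N=1$ for the Gibbs sampler. The uniformly random initial image below is the one used in [11].

**Theorem 2** *Fix $\lambda,\sigma,\alpha,M>0$ and $0<\varepsilon<\frac12$. Let $u_0\in[0,M]^\Omega$, and let the initial image be either a given element of $[0,M]^\Omega$ or uniformly distributed on $[0,M]^\Omega$. For $N\ge N_0(\lambda,\sigma,\alpha,M,\varepsilon)$, both samplers satisfy*

$$cN\log N\le\tau(1-\varepsilon)\le\tau(\varepsilon)\le CN\gamma_N\log N,$$

$$\tau(\varepsilon)-\tau(1-\varepsilon)\le CN\gamma_N\log\log N.$$

*In particular $\tau(\varepsilon)/\tau(1-\varepsilon)\to1$, uniformly in $u_0$ and in these initial conditions.*

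Proof — We first treat the case where $\nu_0$ is uniform on a cube of side $\eta\in[N^{-2},M]$ contained in $[0,M+1]^\Omega$. This includes the random start.

1) *Decay and condition (A).* By (2), $H(\nu_0)\le CN\ell$. By Lemma 1(i), the mean of $e^{z_x^2/8}$ stays bounded along the chain. Taking $R=6\sqrt\ell$ in the Metropolis case, we get for both samplers

$$H(\nu_0P^{j+kN})\le e^{-ck/\gamma_N}H(\nu_0P^j)+C/N.\tag{13}$$

Hence $\tau(\varepsilon)\le CN\gamma_N\ell$. With the same $R$, Proposition 1 and Lemma 3 give (A).

2) *Condition (B).* Let $q(\cdot|\cdot)$ be the conditional Lebesgue density of $X_t$ on $B$ given its values outside $B$. We claim that

$$\nu_t(q)\le\exp(C\ell^2|B|)\qquad(t\le\ell^2).\tag{14}$$

Let $n$ be the number of updates up to time $t$ at pixels within distance 1 of $B$. It is a Poisson variable with mean at most $9t|B|$.

For the Metropolis sampler, let $\zeta$ denote all the randomness except the initial values in $B$. Let $s\in\{0,1\}^n$ list the decisions (accept or reject) of these $n$ updates. The other updates do not read $B$. Hence there are functions $Y$ and $m$ such that $X_t=Y(\zeta,s)$ outside $B$ and $X_t=X_0+m(\zeta,s)$ on $B$. Summing over all possible lists, and then integrating over $X_0|_B$, we get

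$$\nu_t(q)\le\mathbb E\sum_{s\in\{0,1\}^n}q\big(X_0|_B+m(\zeta,s)\,\big|\,Y(\zeta,s)\big)\le\eta^{-|B|}\,\mathbb E\,2^n,$$

which gives (14).

For the Gibbs sampler, we condition on the clocks and on all values taken by all pixels up to time $t$, except the last values $(z_x)_{x\in B}$. The conditional density of these values is proportional to $e^{-\Phi}\prod_{x\in B}g_x(z_x)$. Here $g_x$ is the standard Gaussian density if $x$ has been updated and its initial uniform density otherwise, and $\Phi$ is $2Gn$-Lipschitz in each coordinate.

Start from any point and move each coordinate by at most $\min(\eta/2,1/(1+2Gn))$ in the direction of the center of $g_x$. This divides the density by at most $e^{2|B|}$. The density is therefore bounded by $(CN^2(1+n))^{|B|}$, and $\nu_t(q)$ is at most the expectation of this bound. As $(1+n)^{|B|}\le N^{|B|}e^{1+n}$, we obtain (14) again.

Now let $f=\exp(\sum_{x\in B}z_x^2/8)$. Lemma 1(i) gives $Pf\le(1+C|B|/N)f$, so $\nu_t(f)\le e^{C(1+t)|B|}$. By (2) and Hölder's inequality,

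$$\nu_t(e^{F_B/16})\le e^{C|B|}\,\nu_t(q)^{1/16}\,\nu_t(f)^{1/2}\le\exp(C\ell^2|B|).$$

Theorem 1 thus applies with $a=16$. Together with (13) and Pinsker's inequality, it gives the bound on $\tau(\varepsilon)-\tau(1-\varepsilon)$ for these initial laws.

3) *Deterministic start.* Let the chain start from $u$, and let $K_k$ be the number of pixels that have not moved after $k$ steps. The images that share a pixel value with $u$ form a $\pi$-null set, so

$$\mathrm{dist}(\delta_uP^k,\pi)\ge\mathbb P(K_k>0).\tag{15}$$

The coupon collector estimate then gives $\tau(1-\varepsilon)\ge cN\ell$.

Let $\nu_0$ be uniform on $u+[0,N^{-2}]^\Omega$. We couple the chains started from $u$ and from $\nu_0$ using Lemma 1(iii). Until the coupling fails, every pixel that has moved has the same value in both chains. With Lemma 1(ii), we get

$$\mathrm{dist}(\delta_uP^k,\nu_0P^k)\le\mathbb EK_k+CkN^{-2},\qquad\mathbb EK_{k+1}\le(1-c/N)\,\mathbb EK_k.\tag{16}$$

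The upper bound on $\tau(\varepsilon)$ follows from step 1.

Now take $k=\tau(1-\varepsilon)$, and let $K$ be the number of unmoved pixels of the continuous-time process started from $u$, at time $k/N+1$. By (15), $\mathbb P(K=0)\ge\varepsilon/2$. Off the event in (10), resampling site $x$ lowers $K$ by at most the number of unmoved pixels in $B_x$. If $K^x$ is the resampled value, the Efron–Stein inequality gives

$$\mathrm{Var}\,K\le\sum_x\mathbb E(K-K^x)_+^2\le\ell^C\,\mathbb EK+1.$$

Since $\mathbb P(K=0)\le\mathrm{Var}\,K/(\mathbb EK)^2$, the mean $\mathbb EK$ is bounded by a power of $\ell$. So is $\mathbb EK_{k+2N}\le2\,\mathbb EK$.

By (16), the two laws are $o(1)$-close from some step $k_1\le k+CN\log\ell$ onwards. In particular $\mathrm{dist}(\nu_0P^{k_1},\pi)\le1-\varepsilon/2$. Step 2, applied with $\varepsilon/2$, gives $\tau(\varepsilon)\le k_1+CN\gamma_N\log\ell$.

4) *Lower bound for the random start.* We show that the jump of the initial density at the level $M$ is still visible at time $t=\ell/10$. The density of $X_t(x)$ is a sum of two terms. The first comes from the event that $x$ has not moved. It lies between $e^{-t}/M$ and $1/M$ on $[0,M]$ and vanishes elsewhere. Decomposing according to the last move, the second is

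$$m(y)=\int_0^t\mathbb E\big[j(X_s,y)\,r_{t-s}(X_s,y)\big]\,ds.$$

Here $j(u,y)\le C$ is the density of a move of $x$ to the value $y$, and $r_s(u,y)$ is the probability that $x$ then stays still for a time $s$. In particular $X_s(x)$ has density at most $C(1+s)$.

We claim that $m$ is $C\ell^2$-Lipschitz on $[M-1,M+1]$. For the Gibbs sampler, $r_s=e^{-s}$ and the claim follows from (2). For the Metropolis sampler, $r_s$ is $Cs$-Lipschitz in $y$: use the same increments in both evolutions, and apply (3) until the first differing decision. The factor $j$ is $C$-Lipschitz in $y$ on this interval, apart from jumps at $u(x)\pm\alpha$. Such a jump falls between $y$ and $y'$ with probability at most $C(1+s)|y-y'|$. This proves the claim.

By (2), the marginal density of $\pi$ at $x$ is $C$-Lipschitz. Let $\delta=N^{-1/5}$ and

$$g(u)=\sum_x\big(\mathbf 1_{(M-\delta,M]}-\mathbf 1_{(M,M+\delta]}\big)(u(x)).$$

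Then

$$\nu_t(g)-\pi(g)\ge N\big(\delta e^{-t}/M-C\ell^2\delta^2\big)\ge cN^{7/10}.$$

The variance of $g$ under $\nu_t$ is at most $N\ell^C$, by (10) and the Efron–Stein inequality. Under $\pi$ it is at most $\kappa N$, as one sees by applying Proposition 1 to $(1+s(g-\pi(g)))\pi$ and letting $s\to0$. Chebyshev's inequality gives $\mathrm{dist}(\nu_t,\pi)\to1$, and (12) gives $\tau(1-\varepsilon)\ge cN\ell$. □

### 4.2 Two chains measure the error

We conclude with the stopping rule of [11]. Errors are measured per pixel, in the norm $\|u\|=|u|/\sqrt N$. Let $U_n$ and $\tilde U_n$ be the states after $n$ sweeps of two independent Metropolis chains, each started uniformly in $[0,M]^\Omega$. Put

$$S_n^b=\frac1{n-b}\sum_{k=b+1}^nU_k,\qquad e_{n,b}=\|S_n^b-\tilde S_n^b\|,\qquad\Delta_{n,b}=\Big\|\frac{S_n^b+\tilde S_n^b}2-\hat u\Big\|.$$

Thus $e_{n,b}$ is observable, and $\Delta_{n,b}$ is the true error. The *admissible* burn-in values $b$ are the integers $\lfloor1.2^p\rfloor$, $p\in\mathbb N$, that lie in $[n/6,n)$. The algorithm selects the admissible $\bar b$ minimizing $e_{n,b}$, stops at the first $n\ge2$ for which $e_{n,\bar b}\le2\varepsilon$, and returns $(S_n^{\bar b}+\tilde S_n^{\bar b})/2$.

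**Theorem 3** *Fix $\lambda,\sigma,\alpha,M>0$. For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, independent of $\Omega$ and of $u_0\in[0,M]^\Omega$, such that the following holds with probability at least $1-C_\varepsilon N^{-1/2}$. The algorithm stops at a sweep $n\le C\varepsilon^{-2}$, and at that sweep every admissible $b$ satisfies*

$$\big|\Delta_{n,b}-\tfrac12e_{n,b}\big|\le C\exp(-c\,\varepsilon^{-2/3}).$$

*In particular, the returned image has error at most $\varepsilon+C\exp(-c\,\varepsilon^{-2/3})$, and $\bar b$ minimizes the true error among admissible values up to twice this remainder.*

For fixed $\varepsilon$ and large $N$, the algorithm therefore stops long before the cutoff of Theorem 2, while the law of the chain is still almost singular with respect to $\pi$. The remainder is $o(\varepsilon)$ as $\varepsilon\to0$, but its constants depend on the parameters. The theorem thus does not exclude the failures reported in [11] for a fixed precision and very small $\sigma$.

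Proof — 1) *Bias.* Let $\Psi(u)=\frac1N\sum_xe^{z_x^2/4}$. We show that from any image $u\in\mathbb R^\Omega$ and for $k\ge1$,

$$\|\mathbb E_uU_k-\hat u\|^2\le Ce^{-ck^{2/3}}\,\Psi(u).\tag{17}$$

Let $U'$ be the chain started from the uniform law $\nu$ on $u+[0,\eta]^\Omega$, with $\eta=e^{-10k}$. By (2), $H(\nu)\le CN(k+\Psi(u))$. Since $V$ is 1-strongly convex, Talagrand's inequality [5] bounds the squared Wasserstein distance to $\pi$ by $2H$. Hence

$$N\|\mathbb EU'_k-\hat u\|^2\le2H(\nu P^{kN}).$$

By (9) with $R=k^{1/3}$, the chain $U'$ satisfies the bound (17).

We couple $U$ and $U'$ using Lemma 1(iii). Declare a pixel bad once the coupling fails at it, or once it is updated while its window contains a bad pixel. At the other pixels, the two images differ by at most $\eta$. In one step, the expected number of bad pixels is multiplied by at most $1+9/N$ and increased by at most $C\eta$. After $k$ sweeps it is thus at most $C\eta Ne^{9k}$.

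As the increments are bounded, $\mathbb E|U_k(x)-U'_k(x)|^2\le Ck^2$. The Cauchy–Schwarz inequality gives

$$\|\mathbb E_uU_k-\mathbb EU'_k\|^2\le2\eta^2+Ck^2\eta e^{9k},$$

which proves (17).

2) *Expected errors.* Let $s_{n,b}=\mathbb E\|S_n^b-\mathbb ES_n^b\|^2$. By independence of the two chains and (17), every admissible $b$ satisfies

$$\mathbb Ee_{n,b}^2=2s_{n,b},\qquad\mathbb E\Delta_{n,b}^2-\tfrac14\mathbb Ee_{n,b}^2=\|\mathbb ES_n^b-\hat u\|^2\le Ce^{-cn^{2/3}}.\tag{18}$$

We have $\mathbb E\Psi(U_j)\le C$ by Lemma 1(i), and $|\hat u(x)-u_0(x)|\le C$ by (2). Conditioning on $U_j$ and using (17), we get

$$\big|\mathbb E\langle U_j-\hat u,\,U_{j+k}-\hat u\rangle\big|\le Ce^{-ck^{2/3}}$$

for the inner product associated with $\|\cdot\|$. This bound is summable in $k$.

In the other direction, during the last sweep a given pixel is not selected with probability at least $\frac14$. By Lemma 1(ii), it is selected exactly once and moved by at least $c$ with probability at least $c$. The variance of $U_n(x)$ given the earlier sweeps is thus at least $c$. Altogether,

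$$c/n^2\le s_{n,b}\le C/(n-b).\tag{19}$$

3) *Concentration.* For fixed $n$, the quantities $e_{n,b}^2$ and $\Delta_{n,b}^2$ are functions of $2(n+1)N$ independent inputs, namely the initial pixel values and the variables of each step. Resample one input, and let $K$ be the number of pixels whose trajectory is affected. The affected set starts with at most two pixels. When it has $j$ pixels, it gains one in a given step with probability at most $9j/N$. Hence $\mathbb EK^4\le16(1+C/N)^{nN}\le C_n$.

Let $n_*$ be the largest number of updates received by a pixel. Bounding the maximum by a sum gives $\mathbb E(1+n_*)^8\le C_nN$. Each pixel contributes at most $C(1+n_*)^2/N$ to either quantity, before or after resampling. By the Efron–Stein inequality, both variances are at most

$$C_nN^{-1}\,\mathbb E\big[K^2(1+n_*)^4\big]\le C_nN^{-1/2}.$$

4) *Conclusion.* Every $n\ge2$ has an admissible $b\le n/2$. By (18) and (19), there is $n_\varepsilon\le C\varepsilon^{-2}$ with an admissible $b$ such that $\mathbb Ee_{n_\varepsilon,b}^2\le2\varepsilon^2$.

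By step 3, with probability at least $1-C_\varepsilon N^{-1/2}$, all the quantities $e_{n,b}^2$ and $\Delta_{n,b}^2$ with $n\le n_\varepsilon$ lie within $e^{-1/\varepsilon}\le\varepsilon^2$ of their means. On this event the algorithm stops at some $n\le n_\varepsilon$. At that sweep $2s_{n,\bar b}\le5\varepsilon^2$, so (19) forces $n\ge c/\varepsilon$. Then (18) gives, for every admissible $b$,

$$\big|\Delta_{n,b}-\tfrac12e_{n,b}\big|^2\le\big|\Delta_{n,b}^2-\tfrac14e_{n,b}^2\big|\le C\exp(-c\,\varepsilon^{-2/3})+2e^{-1/\varepsilon},$$

which is the required bound. □

## REFERENCES

[1] K. S. Alexander, "On weak mixing in lattice models", *Probab. Theory Related Fields* 110, pp. 441–471, 1998.

[2] F. Ascolani, H. Lavenant, G. Zanella, "Entropy contraction of the Gibbs sampler under log-concavity", arXiv:2410.00858, 2024.

[3] V. Beffara, H. Duminil-Copin, "The self-dual point of the two-dimensional random-cluster model is critical for $q\ge1$", *Probab. Theory Related Fields* 153, pp. 511–542, 2012.

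[4] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities", *Arch. Ration. Mech. Anal.* 161, pp. 257–269, 2002.

[6] R. Flock, S. Liu, Y. Dong, X. T. Tong, "Local MALA-within-Gibbs for Bayesian image deblurring with total variation prior", arXiv:2409.09810, 2024.

[7] A. Gelman, D. B. Rubin, "Inference from iterative simulation using multiple sequences", *Statistical Science* 7, pp. 457–472, 1992.

[8] A. Goyal, G. Deligiannidis, N. Kantas, "Mixing time bounds for the Gibbs sampler under isoperimetry", arXiv:2506.22258, 2025.

[9] T. P. Hayes, A. Sinclair, "A general lower bound for mixing of single-site dynamics on graphs", *Ann. Appl. Probab.* 17, pp. 931–952, 2007.

[10] B. Klartag, "Concentration of measures supported on the cube", *Israel J. Math.* 203, pp. 59–80, 2014.

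[11] C. Louchet, L. Moisan, "Total variation denoising using posterior expectation", *Proceedings of EUSIPCO*, 2008.

[12] C. Louchet, L. Moisan, "Posterior expectation of the total variation model: properties and experiments", *SIAM J. Imaging Sciences* 6, pp. 2640–2684, 2013.

[13] E. Lubetzky, A. Sly, "Cutoff for the Ising model on the lattice", *Invent. Math.* 191, pp. 719–755, 2013.

[14] E. Lubetzky, A. Sly, "Cutoff for general spin systems with arbitrary boundary conditions", *Comm. Pure Appl. Math.* 67, pp. 982–1027, 2014.

[15] F. Martinelli, "Lectures on Glauber dynamics for discrete spin models", *Lecture Notes in Math.* 1717, pp. 93–191, Springer, 1999.

[16] F. Martinelli, E. Olivieri, R. H. Schonmann, "For 2-D lattice spin systems weak mixing implies strong mixing", *Comm. Math. Phys.* 165, pp. 33–47, 1994.

[17] R. J. McCann, "A convexity principle for interacting gases", *Adv. Math.* 128, pp. 153–179, 1997.

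[18] F. Pedrotti, J. Salez, "A new cutoff criterion for non-negatively curved chains", arXiv:2501.13079, 2025.

[19] J. Salez, "Cutoff for non-negatively curved Markov chains", *J. Eur. Math. Soc.* 26, pp. 4375–4392, 2024.

[20] J. Salez, "Cutoff for non-negatively curved diffusion processes", arXiv:2501.01304, 2025.
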